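# Limits of Low-Rank Factorization in Row-Sparse Blind Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deblurring with an unknown kernel support can be posed as a convex program in which the nuclear norm of a lifted matrix is added to λ times the sum of its row norms. The BD-RCS method of Tofighi, Li and Monga replaces this program by a factorization of width r, and takes r = 4. We determine how much optimal value this replacement can lose. Consider noiseless circular blur, a square bounding box of K pixels, and an unpruned Haar basis. For every fixed r ≥ 3 and every λ > 0, we find the worst-case ratio of the two optimal values up to constant factors. Its supremum over λ is of order (K/log K)^{1/4}, although either norm alone has a bounded ratio. A bounded ratio for all λ requires width proportional to K. A polynomial gap persists, for a suitable λ and a prescribed basis of O(K + log L) Haar functions on L pixels, for suitably chosen nonnegative images under any linear motion blur in a dyadic box of at most half the image side. The lower bounds concern global optima, so they hold for every solver and initialization.

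## I. Introduction

Lifting turns blind deconvolution into a linear problem whose unknown is a matrix with one row per kernel pixel and one column per image coefficient [1]. When the kernel support is unknown, the rows range over a bounding box, and most of them should vanish. BD-RCS [2] therefore minimizes $\|X\|_*+\lambda\|X\|_{2,1}$ subject to the blur constraint. Since $X$ is large, it is stored as a product of two factors with $r$ columns.

Theorem 1 of [2] shows that nothing is lost if $r$ is at least the rank of every minimizer. A footnote refers to [3] for a uniform bound on $r$, and the experiments use the cross-validated value $r=4$. This leaves open whether a small width always suffices, at least approximately.

**Related Works:** Results on the necessary width fall into two groups. The first concerns exact solutions. For the nuclear norm alone and $L$ linear constraints, the Barvinok–Pataki bound [4], [5] gives a minimizer of rank at most $\sqrt{2L}$. Drusvyatskiy *et al.* [6] add the entrywise $\ell_1$ norm and obtain a bound that also involves the number of zero entries. The closest work is that of Jagadeesan *et al.* [7]. In our terminology, they prove that width one is exact for one-dimensional convolution when $\lambda=0$. The case of a full-size kernel is due to Gunasekar *et al.* [8].

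The second group concerns approximate solutions. Gaussian rounding reduces the rank of a semidefinite solution at a controlled cost [9], [10]. For Max-Cut type programs, width $r$ has relative error $O(1/r)$ [11].

Two further lines of work address different failures. Factorized problems can have spurious stationary points [12]–[14], whereas we study their global minimum. Under generic measurements, a sum of norms needs about as many samples as the better single norm [15], which is a statement about the convex program only. We know of no earlier estimate of the worst-case loss due to width for the objective of [2].

**Motivation and Contributions:** The positive results above suggest that a constant width should lose only a constant factor. We show that the row penalty makes the loss polynomial.

1. For the unpruned Haar basis, we bound the worst-case ratio from both sides. The bounds match for every fixed $r\ge3$, uniformly in $\lambda$ and in the sizes of the box and image (Theorem 1).
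2. For a prescribed sparse Haar basis, we construct nonnegative images with a large ratio for any nonnegative kernel whose passband is large enough. This includes linear motion of any length in a large dyadic box (Theorem 2).
3. For the unpruned basis and almost every image whose period is a dyadic box, the smallest rank of a minimizer jumps from $1$ to $K$ as soon as $\lambda>0$ (Theorem 3).

Complete proofs follow the references.

## II. The Cost of a Narrow Factorization

### A. Formulation

Images are real functions on $\mathbb Z_M^2$, where $M$ is a power of two and $L=M^2$. Kernels are supported in $\Omega=\{0,\dots,n-1\}^2$, where $2\le n\le M$ and $K=n^2$. Let $(S_ix)(t)=x(t-i)$, so that $k*x=\sum_{i\in\Omega}k_iS_ix$.

The *container* $\mathcal V$ is the span of $N$ functions from the orthonormal Haar basis, which consists of the constant and three wavelets on each dyadic square. We identify a $K\times N$ coefficient matrix with the $K\times L$ matrix $X$ whose rows $x_i\in\mathcal V$ are the corresponding images. This preserves singular values and row norms. Put
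$$\mathcal A(X)=\sum_{i\in\Omega}S_ix_i,\qquad \|X\|_{2,1}=\sum_{i\in\Omega}\|x_i\|_2 .$$
The kernel-support program of [2] is
$$f^*(y)=\min\{\|X\|_*+\lambda\|X\|_{2,1}:\ \mathcal A(X)=y\}.\tag{1}$$
Let $f_r(y)$ be the same minimum over matrices of rank at most $r$. The program actually solved in [2] is
$$\inf_{Z,H,\,w>0}\ \|Z\|_F^2+\|H\|_F^2+\sum_{i}\Big(w_i+\frac{\lambda^2\|e_i^TZH^T\|_2^2}{w_i}\Big)\quad\text{s.t. }\mathcal A(ZH^T)=y,\tag{2}$$
where $Z$ and $H$ have $r$ columns.

The infimum over $w_i$ of the $i$th summand is $2\lambda\|x_i\|_2$. The minimum of $\|Z\|_F^2+\|H\|_F^2$ over the factorizations of $X$ is $2\|X\|_*$ [16]. Hence the value of (2) is $2f_r(y)$.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. Logarithms are natural unless marked otherwise.

### B. Worst-Case Ratio

For the unpruned container, $N=L$, define
$$\Gamma_r(\lambda)=\sup_{y\ne0}\frac{f_r(y)}{f^*(y)},\qquad s=\lambda^2K .$$

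**Theorem 1.** *For all $\lambda>0$ and $1\le r\le K$,*
$$\Gamma_r(\lambda)\ \ge\ c\left(1+\min\left\{\frac1\lambda,\ \sqrt{\frac{s}{r\log(2+s/r)}}\right\}\right).\tag{3}$$
*If $r\ge3$, then*
$$\Gamma_r(\lambda)\ \le\ C\left(1+\min\left\{\frac1\lambda,\ \sqrt{\frac{s}{r+\log(2+s)}}\right\}\right).\tag{4}$$

For fixed $r$ the two bounds have the same order, including the logarithm. For growing $r$ they differ by a factor of at most $C\sqrt{\log(2+s/r)}$.

**Corollary 1.** *For $3\le r\le K$,*
$$c\left(\frac{K}{r\log(eK/r)}\right)^{1/4}\le\ \sup_{\lambda>0}\Gamma_r(\lambda)\ \le\ C\left(\frac{K}{r+\log K}\right)^{1/4}.$$
*In particular, $\sup_\lambda\Gamma_4(\lambda)=\Theta\big((K/\log K)^{1/4}\big)$.*

*Proof.* For the lower bound, take $\lambda^4=(r/K)\log(eK/r)$ in (3) and note that $s/r\le K/r$. For the upper bound with $s\ge K^{1/4}$, bound the minimum in (4) by the geometric mean of its two entries. If $s<K^{1/4}$, the fourth power of the second entry is at most $\sqrt K/r^2\le CK/(r+\log K)$. ∎

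Theorem 1 also determines the width needed for a constant factor. For $\lambda\le1$, width $\max\{3,\lceil\lambda^2K\rceil\}$ gives a bounded ratio. Conversely, if $\Gamma_r(\lambda)\le A$ and $\lambda<c/A$, then $r\ge c_A\lambda^2K$, where $c_A>0$ depends only on $A$. Even the Barvinok–Pataki width is far too small: when $K=L$ and $r=\lceil\sqrt{2L}\rceil$, the ratio can be as large as $cL^{1/8}/(\log L)^{1/4}$.

Informally, the hard image is a unit-norm sum of about $s$ random sinusoids. Averaging over all its shifts gives a feasible matrix of cost $O(\lambda)$, but of high rank. A narrow factorization can keep the row penalty small by using the no-blur explanation [17], whose nuclear norm is $1$. It can instead keep the nuclear norm small by using $r$ kernels that together amplify all the sinusoids, but this forces large row norms. These two options correspond to the two entries of the minimum in (3).

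## III. Examples

The images used for (3) take both signs and need not be Haar-sparse. The next result removes both features and allows the kernel to be prescribed.

**Theorem 2.** *Let $n$ be a power of two with $2n\le M$. Let $\mathcal V$ be spanned by the $N=4K+3\log_2(M/(2n))$ Haar functions that do not vanish identically on $P=\{0,\dots,2n-1\}^2$. Let $k\ge0$ be a kernel on $\Omega$ with sum one, and let $d$ be the number of nonzero $\omega\in\mathbb Z_n^2$ with*
$$\Big|\sum_{i\in\Omega}k_i\,e^{-2\pi\mathrm j\,\omega\cdot i/n}\Big|\ge\frac12,\qquad \mathrm j=\sqrt{-1}.$$
*For every $r\ge1$ there are $\lambda>0$ and a nonzero $x\in\mathcal V$ with values in $[0,1]$ such that*
$$\frac{f_r(k*x)}{f^*(k*x)}\ \ge\ c\left(\frac{d}{r\log^2K}\right)^{1/4}.$$
*If $k$ is supported within distance $1$ of a segment of length $\ell\ge1$, then $d+1\ge K/(288\,\ell)$.*

At $r=4$, motion of bounded length thus gives a ratio of order at least $K^{1/4}/\sqrt{\log K}$. Motion across the whole box, in any direction, still gives $cK^{1/8}/\sqrt{\log K}$.

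For exact equivalence of (1) and (2), no reduction in width is possible.

**Theorem 3.** *Let $n$ be a power of two and $N=L$. For Lebesgue-almost every image $y$ with period $n$ in both coordinates, the following hold.*

*(a) For $\lambda=0$, problem (1) has a minimizer of rank one.*

*(b) For every $\lambda>0$, its unique minimizer has rows $S_{-i}y/K$ and rank $K$.*

When $n=M$, every image has this period. In (b) all rows have equal norm, so the rule of [2], which discards rows below half the mean norm, discards none.

**Remark:** These results do not contradict the conditional statements of [2]. They show that the rank hypothesis of its Theorem 1 cannot be dropped, even if only a constant-factor approximation is wanted. Its convergence analysis also assumes that $\mathcal A$ is bounded below on matrices of rank at most $2r$. That assumption fails for any container holding the constant image, including ours, because a zero-sum kernel annihilates that image.

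Our constants are not optimized, so the lower bounds of Theorems 1 and 2 are informative only for large $K$. Theorem 3 holds at every dyadic size. We make no claim that a wider factorization produces a better deblurred image.

## IV. Conclusion

With the unpruned Haar basis, the width-four version of the BD-RCS kernel program loses a factor $\Theta((K/\log K)^{1/4})$ in the worst case over images and weights. Width proportional to $K$ is necessary for a bounded loss. The loss comes from combining the two norms, and a polynomial loss also occurs for nonnegative Haar-sparse images under linear motion blur. We have not closed the logarithmic gap for growing $r$, and we do not prove (4) for $r\le2$ or for pruned containers.

## V. Lower Bound Using Random Frequencies

Let $\chi_\omega(t)=e^{2\pi\mathrm j\,\omega\cdot t/M}$ and $a_\omega=(\chi_\omega(i))_{i\in\Omega}$. For an image $x$ and a kernel $h$, write
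$$\hat x(\omega)=L^{-1/2}\sum_t x(t)\overline{\chi_\omega(t)},\qquad \tilde h(\omega)=a_\omega^Hh .$$
Then $\widehat{h*x}=\tilde h\hat x$, and the mean of $|\tilde h|^2$ over all frequencies is $\|h\|_2^2$. For a real matrix $Z$ whose columns $z_l$ are kernels, put
$$p_Z(\omega)=\sum_l|\tilde z_l(\omega)|^2,\qquad \mathcal E(Z,y)=\sum_\omega\frac{|\hat y(\omega)|^2}{p_Z(\omega)},$$
with $0/0=0$. The first proposition is the usual least-squares elimination of the image factor.

**Proposition 1.** *If $\mathcal A(ZH^T)=y$, then $\mathcal E(Z,y)\le\|H\|_F^2$. Conversely, if $N=L$, $Z$ has $r$ columns and $\mathcal E(Z,y)<\infty$, then*
$$f_r(y)\le\Big(\|Z\|_F+\lambda\min\big\{\|Z\|_{2,1},\sqrt K\|Z\|_{\rm op}\big\}\Big)\sqrt{\mathcal E(Z,y)}.\tag{5}$$

*Proof.* With $h_l$ the columns of $H$, the constraint reads $\hat y=\sum_l\tilde z_l\hat h_l$. Cauchy–Schwarz at each frequency gives the first claim. Equality holds for $\hat h_l=\overline{\tilde z_l}\,\hat y/p_Z$, which is conjugate-symmetric and so defines a real $H$.

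Now (5) follows from $\|ZH^T\|_*\le\|Z\|_F\|H\|_F$, from $\|ZH^T\|_{2,1}\le\|Z\|_{2,1}\|H\|_F$, and from $\|ZH^T\|_{2,1}\le\sqrt K\|ZH^T\|_F\le\sqrt K\|Z\|_{\rm op}\|H\|_F$. ∎

We first work on a torus $\mathbb Z_q^2$ with $Q=q^2$ pixels, taking the box to be the whole torus. Denote its operator by $\mathcal A_q$. For an image $u$ on this torus, let $X^u$ have rows $S_{-i}u/Q$. Its singular values are $|\hat u(\omega)|/\sqrt Q$, so
$$\mathcal A_q(X^u)=u,\qquad\|X^u\|_*=\|\hat u\|_1/\sqrt Q,\qquad\|X^u\|_{2,1}=\|u\|_2.\tag{6}$$

**Proposition 2.** *Let $D=-D$ be a set of $d\ge1$ frequencies of $\mathbb Z_q^2$, and let $m$ be an integer with $1\le m\le Q$. Put*
$$\alpha=\sqrt{Q/d},\qquad\eta=\sqrt{2\log(eQ/m)/m}.$$
*There is an even probability measure $\mu$ on $D$, with at most $2m$ atoms, such that every real kernel $h$ satisfies*
$$\sum_\omega\mu(\omega)|\tilde h(\omega)|\le8.4\,\big(\alpha\|h\|_2+\eta\|h\|_1\big).\tag{7}$$

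*Proof.* We use a standard empirical-process argument for approximately sparse vectors; compare [19]. Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $D$. Let $b_l=\operatorname{Re}a_{\omega_l}$ and $\mathcal B=\{h:\alpha\|h\|_2+\eta\|h\|_1\le1\}$. By Parseval's identity, $\mathbb E|\langle b_l,h\rangle|\le\alpha\|h\|_2\le1$ on $\mathcal B$.

Symmetrization and the contraction principle for the 1-Lipschitz map $|\cdot|$ [18, Ch. 4 and 6] give
$$\mathbb E\sup_{h\in\mathcal B}\frac1m\sum_l|\langle b_l,h\rangle|\le1+2\,\mathbb E\sup_{h\in\mathcal B}\langle w,h\rangle,\qquad w=\frac1m\sum_l\varepsilon_lb_l,$$
where the $\varepsilon_l$ are independent random signs. Let $w'_i=(|w_i|-\eta)_+$. Since $\alpha\ge1$, every $h\in\mathcal B$ satisfies
$$\langle w,h\rangle\le\eta\|h\|_1+\|w'\|_2\|h\|_2\le\max\{1,\|w'\|_2\}.$$
Hoeffding's inequality gives $\mathbb P(w_i^2>v)\le2e^{-mv/2}$. Therefore
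$$\mathbb E\|w'\|_2^2\le\sum_i\mathbb E(w_i^2-\eta^2)_+\le\frac{4Q}{m}e^{-m\eta^2/2}=\frac4e .$$
The expected supremum of the empirical mean is thus at most $1+2\sqrt{1+4/e}<4.2$.

The same bound holds for the imaginary parts. Hence some sample satisfies $m^{-1}\sum_l|\tilde h(\omega_l)|\le8.4$ on all of $\mathcal B$. Since $|\tilde h|$ is even, the empirical measure of $\pm\omega_1,\dots,\pm\omega_m$ satisfies (7). ∎

The next step passes from single kernels to matrices of rank $r$, with no factor depending on $r$ in front of the nuclear norm.

**Proposition 3.** *Let $\mu$ be as above, and let $u$ be a real image with $|\hat u|^2=\mu$. If $\mathcal A_q(X)=u$ and $\operatorname{rank}X\le r$, then*
$$\alpha\|X\|_*+\eta\sqrt r\,\|X\|_{2,1}\ge\tfrac1{15}.$$

*Proof.* Let $X=U\Sigma V^T$ be a thin SVD and $\nu=\|X\|_*$. We use the unbalanced factors
$$Z=U\Sigma\big(\Sigma+\tfrac\nu rI\big)^{-1/2}=XV\big(\Sigma+\tfrac\nu rI\big)^{-1/2},\qquad H=V\big(\Sigma+\tfrac\nu rI\big)^{1/2}.$$
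They satisfy $X=ZH^T$ and
$$\|Z\|_F^2\le\nu,\qquad\|H\|_F^2\le2\nu,\qquad\|Z\|_{2,1}\le\sqrt{r/\nu}\,\|X\|_{2,1}.$$
Proposition 1 and the convexity of $v\mapsto v^{-2}$ give
$$2\nu\ge\sum_\omega\frac{\mu(\omega)}{p_Z(\omega)}\ge\Big(\sum_\omega\mu(\omega)\sqrt{p_Z(\omega)}\Big)^{-2}.\tag{8}$$

Now take $h=Zg$ with $g$ a standard Gaussian vector. The real and imaginary parts of $\tilde h(\omega)$ are centered Gaussians whose variances sum to $p_Z(\omega)$. Jensen's inequality, applied to the Euclidean norm of the pair of their absolute values, gives $\mathbb E|\tilde h(\omega)|\ge\sqrt{2p_Z(\omega)/\pi}$. Also $\mathbb E\|h\|_2\le\|Z\|_F$ and $\mathbb E\|h\|_1\le\|Z\|_{2,1}$. Averaging (7) over $g$ yields
$$\sum_\omega\mu(\omega)\sqrt{p_Z(\omega)}\le8.4\sqrt{\pi/2}\,\Big(\alpha\sqrt\nu+\eta\sqrt{r/\nu}\,\|X\|_{2,1}\Big).$$
Combine this with (8), and note that $8.4\sqrt\pi<15$. ∎

*Proof of (3).* Since $\Gamma_r\ge1$, it suffices to bound $\Gamma_r$ below by $c$ times the minimum in (3), and we may assume $\lambda\le1/2$ and $s/r\ge4$.

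Let $m=\lfloor s\rfloor$, and let $Q=q^2$ be the largest power of four not exceeding $\min\{K,s^2/r\}$. Then $q\le n$, $q$ divides $M$, and $Q\ge s\ge m$. Apply Proposition 2 with $D$ the set of all frequencies, so that $\alpha=1$. Define $u$ by $\hat u=\sqrt\mu$. Then $\|u\|_2=1$ and $\|\hat u\|_1\le\sqrt{2m}$.

The map $(Ju)(t)=(q/M)\,u(t\bmod q)$ is an isometry into the images on $\mathbb Z_M^2$. Both $J$ and $J^T$ commute with shifts. Take $y=Ju$.

*A cheap feasible matrix.* Each residue class modulo $q$ contains at least $\lfloor n/q\rfloor^2$ points of $\Omega$. Apply $J$ to each row of $X^u$, and divide that row equally among $\lfloor n/q\rfloor^2$ points of its class. The result is feasible for $y$. Its $\ell_{2,1}$ norm is unchanged, and its nuclear norm is divided by $\lfloor n/q\rfloor\ge n/(2q)$. By (6),
$$f^*(y)\le2\sqrt{2m/K}+\lambda\le4\lambda .$$

*Matrices of rank at most $r$.* Let $X$ be such a matrix, feasible for $y$. Form $X'$ by summing the images $J^Tx_i$ over each residue class. Then $\operatorname{rank}X'\le r$, $\mathcal A_q(X')=u$ and $\|X'\|_{2,1}\le\|X\|_{2,1}$. Each class has at most $\lceil n/q\rceil^2$ points, so
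$$\|X'\|_*\le\lceil n/q\rceil\|X\|_*\le2\sqrt{K/Q}\,\|X\|_*.$$
Proposition 3 now gives
$$f_r(y)\ge\frac1{15}\min\Big\{\frac12\sqrt{\frac QK},\frac{\lambda}{\eta\sqrt r}\Big\},\qquad\text{so}\qquad\frac{f_r(y)}{f^*(y)}\ge\frac1{60}\min\Big\{\frac12\sqrt{\frac Qs},\frac1{\eta\sqrt r}\Big\}.$$
Finally, $Q/s\ge\frac14\min\{\lambda^{-2},s/r\}$ and $\eta^2\le(4/s)\log(2es/r)$. This proves (3). ∎

## VI. Upper Bound Using Rounding

In this section $N=L$. Every feasible $X$ has $\|X\|_{2,1}\ge\|y\|_2$ by the triangle inequality. The matrix whose only nonzero row is $x_0=y$ costs $(1+\lambda)\|y\|_2$. Hence
$$\Gamma_r(\lambda)\le1+1/\lambda.\tag{9}$$
The same argument shows that width one is exact for the row penalty alone.

The dependence on $r$ comes from Gaussian rounding in the manner of [9], [10]. With $\lambda=0$, the next proposition also gives a bounded ratio for the nuclear norm alone.

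**Proposition 4.** *If $\|W\|_*\le\nu$, $\|W\|_{\rm op}\le\theta\nu$ and $r'\ge3$, then*
$$f_{r'}(\mathcal A(W))\le9\nu\Big(1+\sqrt{s\theta}+\sqrt{s/r'}\Big).$$

*Proof.* Write $W=U\Sigma V^T$, $Z=U\Sigma^{1/2}$ and $y=\mathcal A(W)$. Proposition 1 gives $\mathcal E(Z,y)\le\nu$. Let $Z'=ZG/\sqrt{r'}$, where $G$ is a standard Gaussian matrix with $r'$ columns.

The Chevet–Gordon inequality [18, Ch. 3] states that $\mathbb E\|ZG\|_{\rm op}\le\sqrt{r'}\|Z\|_{\rm op}+\|Z\|_F$. Hence
$$\mathbb E\big(\|Z'\|_F+\sqrt s\,\|Z'\|_{\rm op}\big)\le\sqrt\nu\Big(1+\sqrt{s\theta}+\sqrt{s/r'}\Big).$$
Where $p_Z>0$, the variable $r'p_{Z'}/p_Z$ is a convex combination of two, possibly dependent, chi-square variables with $r'$ degrees of freedom. By convexity, $\mathbb E[p_Z/p_{Z'}]\le r'/(r'-2)\le3$. Thus $\mathbb E\,\mathcal E(Z',y)\le3\nu$.

By Markov's inequality, some outcome has both quantities at most three times these bounds. Apply (5) to it. ∎

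Let $X$ minimize (1), and put $\nu=\|X\|_*\le f^*(y)$. For $3\le r\le5$, apply Proposition 4 with $W=X$, $\theta=1$ and $r'=3$.

For $r\ge6$, put $r'=\lfloor r/2\rfloor$ and split $X=X_1+W$, where $X_1$ holds the $r'$ leading singular components. Since $X_1$ is $X$ times an orthogonal projection, its cost is at most $f^*(y)$. Apply Proposition 4 to $W$ with $\theta=1/r'$, and add the resulting matrix to $X_1$. In both cases,
$$\Gamma_r(\lambda)\le C\big(1+\sqrt{s/r}\big).\tag{10}$$

To gain the logarithm, we keep only the tails of a Gaussian kernel. Thresholding Gaussian samples at a logarithmic level is familiar from [20], where the tails are the part discarded. Here we must also prevent the thresholded kernel from nearly vanishing at any given frequency.

**Proposition 5.** *Let $16/K\le\delta\le1/20$, and define $\tau$ by $\mathbb P(|\xi|>\tau)=\delta$ for a standard Gaussian $\xi$. Suppose that $\|Z\|_F\le1$ and $\|Z\|_{\rm op}^2\le\delta/16$. There is a random real kernel $v$ with*
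$$\mathbb E\|v\|_1\le\frac{2\sqrt K}{\tau},\qquad\mathbb E\|v\|_2\le\frac{2}{\tau\sqrt\delta},$$
*such that, whenever $p_Z(\omega)>0$, $\zeta\in\mathbb C$ and $\epsilon>0$,*
$$\mathbb P\Big(|\tilde v(\omega)+\zeta|\le\epsilon\sqrt{p_Z(\omega)}\Big)\le52\,\epsilon.\tag{11}$$

*Proof. Step 1: a stationary covariance.* Put $p=p_Z+1-\|Z\|_F^2$. This function is even, has mean one, and satisfies $p_Z\le p\le\delta K/16+1\le\delta K/8$. Define
$$R=\frac1L\sum_\omega p(\omega)\,a_\omega a_\omega^H .$$
Then $R$ is real and positive semidefinite, its diagonal entries are one, and $\|R\|_{\rm op}\le\delta K/8$.

For a real kernel $h$, the nonnegative function $p|\tilde h|^2$ has mean $h^TRh$. It is a linear combination of at most $(4n-3)^2\le16K$ distinct characters of $\omega$. Each coefficient is bounded in modulus by the mean. This gives the Nikolskii-type bound $p(\omega)|\tilde h(\omega)|^2\le16K\,h^TRh$. Consequently, for every $\omega$,
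$$R\succeq\kappa^2bb^T\quad\text{for }b\in\{\operatorname{Re}a_\omega,\operatorname{Im}a_\omega\},\qquad\kappa=\sqrt{\frac{p(\omega)}{16K}}.\tag{12}$$

*Step 2: many entries exceed the threshold.* Let $\gamma\sim\mathcal N(0,R)$ and $\Lambda=\{i:|\gamma_i|>\tau\}$. Then $\mathbb E|\Lambda|=\delta K$.

The indicator of $|\xi|>\tau$ is even, so its Hermite expansion has no term of degree one. The indicators at $i$ and $i'$ therefore have covariance at most $\delta R_{ii'}^2$. It follows that
$$\operatorname{Var}|\Lambda|\le\delta\operatorname{tr}R^2\le\delta^2K^2/8 .$$
By Chebyshev's inequality, the event $\mathcal G=\{|\Lambda|\ge\delta K/2\}$ has probability at least $1/2$.

*Step 3: the kernel.* Let $\phi(\xi)=\operatorname{sign}(\xi)(|\xi|-\tau)_+$, applied entrywise. Define $v=\phi(\gamma)/(\delta\sqrt K)$, with $\gamma$ conditioned on $\mathcal G$.

For $t\ge0$ we have $\mathbb P(|\xi|>\tau+t)\le\delta e^{-\tau t}$. Integration gives $\mathbb E|\phi(\xi)|\le\delta/\tau$ and $\mathbb E\phi(\xi)^2\le2\delta/\tau^2$. Conditioning on $\mathcal G$ at most doubles these expectations, which proves both norm bounds.

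*Step 4: proof of (11).* Fix $\omega$. The entries of $a_\omega$ have modulus one. So on $\mathcal G$, at least one of the two vectors $b$ in (12) satisfies
$$\sum_{i\in\Lambda}b_i^2\ge\delta K/4.\tag{13}$$
Fix either vector $b$, and work with the unconditioned law of $\gamma$. By (12) we may write $\gamma=\kappa\xi b+\gamma'$, where $\xi$ is standard Gaussian and independent of $\gamma'$. Given $\gamma'$, consider
$$\psi(\xi)=\frac{\langle b,\phi(\kappa\xi b+\gamma')\rangle}{\delta\sqrt K}.$$
This function is continuous and piecewise linear. Outside a finite set,
$$\psi'(\xi)=\frac{\kappa}{\delta\sqrt K}\sum_{i\in\Lambda}b_i^2 .$$
Thus $\psi$ is nondecreasing, and $\psi'\ge\sqrt{p(\omega)}/16$ wherever (13) holds.

The event in (11) confines $\psi(\xi)$ to a fixed interval of length at most $2\epsilon\sqrt{p(\omega)}$. By monotonicity, the integral of $\psi'$ over the preimage of this interval is at most that length. The values of $\xi$ for which both this event and (13) hold therefore have Lebesgue measure at most $32\epsilon$. Their Gaussian measure is at most $32\epsilon/\sqrt{2\pi}<13\epsilon$.

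Summing over the two choices of $b$ and dividing by $\mathbb P(\mathcal G)\ge1/2$ gives (11). ∎

*Proof of (4).* In view of (9), (10) and $\Gamma_r\le\Gamma_3$, it remains to show that
$$\Gamma_3(\lambda)\le C\Big(1+\sqrt{s/\log(2+s)}\Big).\tag{14}$$
For $\lambda\ge1$ this follows from (9), and for $s\le400$ from (10). Otherwise put $\delta=s^{-1/2}$. Then $\delta\le1/20$ and $\delta K\ge\sqrt s\ge20$. Also $\tau\ge c\sqrt{\log s}$.

Scale $y$ so that a minimizer $X=U\Sigma V^T$ of (1) has nuclear norm one. Then $f^*(y)=1+\lambda\|X\|_{2,1}$, and $Z=U\Sigma^{1/2}$ satisfies $\mathcal E(Z,y)\le1$. Split $Z=[Z_1\ Z_2]$, where $Z_1$ holds the columns with singular value above $\delta/16$. Since $Z_1=XV_1\Sigma_1^{-1/2}$,
$$\|Z_1\|_{2,1}\le4\|X\|_{2,1}/\sqrt\delta .$$
Apply Proposition 5 to $Z_2$. Set $z=Z_1g+v$, where $g$ is standard Gaussian and independent of $v$.

Fix $\omega$ with $p_Z(\omega)>0$. We claim that
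$$\mathbb P\Big(|\tilde z(\omega)|\le\epsilon\sqrt{p_Z(\omega)}\Big)\le74\,\epsilon .$$
If $p_{Z_2}(\omega)\ge p_Z(\omega)/2$, condition on $g$ and use (11). Otherwise condition on $v$. The real or imaginary part of $\tilde z(\omega)$ is then Gaussian with variance at least $p_Z(\omega)/4$, so the probability is at most $2\epsilon$.

Let the columns of $Z'$ be three independent copies of $z$. Then $\mathbb P(p_{Z'}(\omega)\le\epsilon^2p_Z(\omega))\le(74\epsilon)^3$. Integrating gives $\mathbb E[p_Z(\omega)/p_{Z'}(\omega)]\le3\cdot74^2$, and hence $\mathbb E\,\mathcal E(Z',y)\le3\cdot74^2$. Moreover,
$$\begin{aligned}\mathbb E\big(\|Z'\|_F+\lambda\|Z'\|_{2,1}\big)&\le3\Big(1+\frac2{\tau\sqrt\delta}+\frac{4\lambda\|X\|_{2,1}}{\sqrt\delta}+\frac{2\sqrt s}{\tau}\Big)\\&\le C\Big(s^{1/4}+\sqrt{s/\log s}\Big)f^*(y).\end{aligned}$$
Since $s^{1/4}\le C\sqrt{s/\log s}$, Markov's inequality and (5) give (14). This completes the proof of Theorem 1. ∎

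## VII. Analysis of the Examples

*Proof of Theorem 2.* We may assume $r\log^2K\le d$, since otherwise the trivial bound $f_r\ge f^*$ suffices. Apply Proposition 2 with $q=n$, with $D$ the $d$ frequencies in the statement, and with
$$m=\big\lceil\sqrt{rd}\,\log K\big\rceil\le d .$$
Here $\alpha=\sqrt{K/d}$. Set $\lambda=\eta\sqrt r/\alpha$.

*The image.* On $\mathbb Z_n^2$, define a real image $v$ by $\hat v(\omega)=\varepsilon_\omega\sqrt{\mu(\omega)}/\tilde k(\omega)$ on $D$ and $\hat v=0$ elsewhere. The signs $\varepsilon_\omega=\varepsilon_{-\omega}$ are drawn independently for distinct pairs $\{\omega,-\omega\}$. Then $\|v\|_2\le2$ and $\|\hat v\|_1\le2\sqrt{2m}$.

Each $v(t)$ is a sum of independent signs whose squared coefficients total at most $8/K$. Put $\beta=4\sqrt{\log(4K)/K}$. By Hoeffding's inequality and a union bound, $\|v\|_\infty\le\beta$ with probability at least $1/2$. Fix such signs, and put $u_0=v+\beta\ge0$.

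Place the $i$th row of $X^{u_0}$ on $\Omega\subset\mathbb Z_M^2$, extend it by zero, and call the result $x_i^0$. Define $x=\sum_{i\in\Omega}S_ix_i^0$ and $y=k*x$. The image $x$ is nonzero, nonnegative and supported in $P$. Every image supported in $P$ lies in $\mathcal V$, because it is orthogonal to the omitted Haar functions.

*A cheap feasible matrix.* The images $k*x_i^0$ are supported in $P$ and form the rows of a matrix feasible for $y$. Convolution with $k$ is a contraction. So (6) and $m\ge\log K$ give
$$f^*(y)\le\frac{2\sqrt{2m}+\beta\sqrt K}{\sqrt K}+\lambda\big(2+\beta\sqrt K\big)\le C\Big(\sqrt{m/K}+\lambda\sqrt{\log K}\Big).$$
Since $\eta^2\le2\log(eK)/m$, it follows that
$$\alpha f^*(y)\le C\Big(\sqrt{m/d}+\sqrt{r/m}\,\log K\Big)\le C\Big(\frac{r\log^2K}{d}\Big)^{1/4}.\tag{15}$$

*Matrices of rank at most $r$.* Let $\Pi$ sum an image over residue classes modulo $n$. Let $\Pi_0$ be $\Pi$ followed by subtraction of the mean. Both maps commute with shifts.

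Every element of $\mathcal V$ is an orthogonal sum of an image supported in $P$ and an image constant on each dyadic square of side $2n$. On the first kind, $\Pi_0$ has norm at most $2$, because each class meets $P$ in four pixels. It annihilates the second kind. Hence $\Pi_0$ has norm at most $2$ on $\mathcal V$.

We have $\Pi x=u_0$, and $0\notin D$. Therefore $u=\Pi_0y$ equals $k*v$ on $\mathbb Z_n^2$, so $|\hat u|^2=\mu$. Applying $\Pi_0$ to the rows of a feasible $X$ of rank at most $r$ gives a matrix $X'$ of rank at most $r$ with $\mathcal A_n(X')=u$. Both norms grow by a factor of at most $2$.

Since $\eta\sqrt r=\alpha\lambda$, Proposition 3 gives $\alpha f_r(y)\ge1/30$. Together with (15), this proves the bound on the ratio. Rescaling $x$ into $[0,1]$ does not change the ratio.

*Linear motion.* Let the segment have midpoint $i_0$, unit direction $e_\parallel$ and unit normal $e_\perp$. Every $i$ in the support of $k$ satisfies $|(i-i_0)\cdot e_\parallel|\le2\ell$ and $|(i-i_0)\cdot e_\perp|\le1$. Consider the rectangle
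$$\mathcal R=\Big\{\omega\in\mathbb R^2:\ |\omega\cdot e_\parallel|\le\frac n{24\ell},\ \ |\omega\cdot e_\perp|\le\frac n{12}\Big\}.$$
For $\omega\in\mathcal R$, all phases $2\pi\omega\cdot(i-i_0)/n$ lie in $[-\pi/3,\pi/3]$. So $|\tilde k(\omega)|\ge1/2$ at the integer points of $\mathcal R$.

The rectangle $\frac12\mathcal R$ has area $K/(288\ell)$. By averaging over translations (Blichfeldt's argument), some translate contains at least that many integer points. Subtracting one of them from all of them gives as many integer points in $\mathcal R$. They are distinct modulo $n$, because $\mathcal R$ has diameter less than $n$. Thus $d+1\ge K/(288\ell)$. ∎

*Proof of Theorem 3.* The spectrum of $y$ lies in the subgroup $\mathcal S$ of the $K$ frequencies divisible by $M/n$. The vectors $a_\omega/\sqrt K$, $\omega\in\mathcal S$, form an orthonormal basis of $\mathbb C^K$.

For any feasible $X=ZH^T$, Cauchy–Schwarz and Proposition 1 give
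$$\|\hat y\|_1\le\Big(\sum_{\omega\in\mathcal S}p_Z(\omega)\Big)^{1/2}\|H\|_F=\sqrt K\,\|Z\|_F\|H\|_F .$$
Choosing the factors $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$, and using the triangle inequality for the row norms, we obtain
$$\|X\|_*\ge\|\hat y\|_1/\sqrt K,\qquad\|X\|_{2,1}\ge\|y\|_2.\tag{16}$$
Take the real kernel $z$ with $\tilde z=|\hat y|^{1/2}$ on $\mathcal S$. By (5), it yields a rank-one matrix attaining the first bound. This proves (a), which is the periodic form of the formula in [8].

Let $Y$ have rows $S_{-i}y$. Then $YY^T=\sum_{\omega\in\mathcal S}|\hat y(\omega)|^2a_\omega a_\omega^H$, so
$$B:=(YY^T)^{1/2}=K^{-1/2}\sum_{\omega\in\mathcal S}|\hat y(\omega)|\,a_\omega a_\omega^H .$$
Every diagonal entry of $B$ equals $\|\hat y\|_1/\sqrt K$. For almost every $y$, no $\hat y(\omega)$ with $\omega\in\mathcal S$ vanishes, so $Y$ has rank $K$. For almost every $y$, no entry of $B$ vanishes either. Indeed, with the other Fourier coefficients fixed, each entry has the form $|\hat y(0)|/\sqrt K+\text{constant}$.

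The matrix $Y/K$ is feasible and attains both bounds in (16). For $\lambda>0$, every minimizer $X$ must therefore attain both. Equality in the second bound forces $S_ix_i=\pi_iy$ with $\pi_i\ge0$ and $\sum_i\pi_i=1$. Thus $X=\operatorname{diag}(\pi)Y$, which has the same singular values as $\operatorname{diag}(\pi)B$.

The trace of $\operatorname{diag}(\pi)B$ is $\|\hat y\|_1/\sqrt K$. By equality in the first bound, this is also its nuclear norm. A real square matrix whose trace equals its nuclear norm is symmetric. Hence $(\pi_i-\pi_{i'})B_{ii'}=0$ for all $i,i'$, so $\pi$ is uniform and $X=Y/K$. ∎
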